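\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bd}{\partial\Omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Biharmonic Schr\"odinger equation: exact decay laws]{Long memory and boundary effects on the decay of a biharmonic Schr\"odinger equation with zero past history}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
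We consider the linear biharmonic Schr\"odinger equation in a smooth bounded domain, with clamped boundary conditions and zero past history. It is damped by a memory term of order $2j$, $j\in\{0,1,2\}$, whose kernel $f$ decreases to zero and satisfies $0\le f''\le -c_0f'$. For every such kernel and every initial state in $H^4\cap H^2_0$, the energy is integrable in time. When $-f'(s)\sim\kappa s^{-q}$ and the initial state is nonzero and lies in the domain of all powers of the undamped operator, the decay exponent is not monotone in $q$. It equals $q$ for $1<q\le 3/2$, $3-q$ for $3/2\le q\le2$ and $q-1$ for $q\ge2$, with logarithmic factors at the two corners. For $j=1$ and $j=2$ the last law is restricted to $q-1\le 17/6$ and $q-1\le17/4$, respectively. For all faster kernels, exponential ones included, the energy issued from any eigenfunction of the undamped operator is asymptotic to a positive multiple of $t^{-17/6}$ if $j=1$ and of $t^{-17/4}$ if $j=2$. The constant is an explicit boundary integral.
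\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setting}
Schr\"odinger equations with both second and fourth order dispersion were proposed by Karpman \cite{Karpman} in nonlinear wave propagation. Capistrano-Filho, de Jesus and Gonzalez Martinez \cite{CJG} damped the linear equation by three different memory terms, indexed by $j\in\{0,1,2\}$. We study their system when the memory is empty at time zero:
\begin{equation}\label{sys}
\begin{cases}
i\partial_ty+\Delta y-\Delta^2y+(-1)^ji\displaystyle\int_0^\infty f(s)\Delta^jy(t-s)\,ds=0&\text{in }\Omega\times(0,\infty),\\
y=\partial_\nu y=0&\text{on }\bd\times(0,\infty),\\
y(0)=\varphi,\qquad y(t)=0\ \text{ for }t<0 .
\end{cases}
\end{equation}
Here $\Omega\subset\R^n$, $n\ge1$, is a bounded domain with smooth boundary and outer normal $\nu$. The following hypothesis, taken from \cite{CJG}, is in force throughout.

\begin{assumption}\label{A1}
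The kernel $f\in C^2([0,\infty))$ satisfies $f'<0$, $\lim_{s\to\infty}f(s)=0$ and $0\le f''\le-c_0f'$ for some $c_0>0$.
\end{assumption}

With $g=-f'$ and Dafermos' history variable $\eta^t(s)=\int_{t-s}^ty$ (see \cite{Daf}), the energy is
\begin{equation}\label{energy}
E_j(t)=\frac12\Big(\|y(t)\|^2+\int_0^\infty g(s)\|\eta^t(s)\|_V^2\,ds\Big),
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(\Omega)$, and $\|v\|_V$ means $\|v\|$, $\|\nabla v\|$ or $\|\Delta v\|$ for $j=0,1,2$. It is non-increasing.

The upper bounds of \cite{CJG} improve as the kernel decays faster, and they give the same rates for the three values of $j$. We ask whether the solutions really behave in this way.

\begin{problem}\label{p1}
Does a longer memory always make the energy of \eqref{sys} decay more slowly? Can a long enough memory make the decay arbitrarily slow?
\end{problem}

\begin{problem}\label{p2}
Let $\varphi$ be a stationary state of the undamped equation, that is, an eigenfunction of the clamped operator $\Delta^2-\Delta$. If the kernel is exponential, does the energy decay exponentially for each of the three memories?
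\end{problem}

All three questions have a negative answer. We show this by computing the leading term of the energy.

\subsection{Historical background}
Infinite memory as the only damping of a Schr\"odinger equation was studied by Cavalcanti, Domingos Cavalcanti, Guesmia and Sep\'ulveda \cite{CDGS} in the second order case, and in \cite{CJG} for \eqref{sys}. The latter paper allows nonzero histories, and requires data in the domain of at least the square of the generator. Its hypotheses force $\int_0^\infty s^2g(s)\,ds<\infty$. For $g(s)=(1+s)^{-q}$ this means $q>3$, and the decay exponents displayed there are smaller than $(q-3)/4$.

More is known for equations of second order in time. Jin, Liang and Xiao \cite{JLX} obtained the rate $1/t$ for non-increasing integrable kernels. Optimal rates on the domain of a generator are usually derived from resolvent bounds, see \cite{BT,DLP}. The sharpest results we know on the role of the tail of the kernel are due to Bomisso. In \cite{B1} he proves two-sided bounds for weighted histories. In \cite{B2} he treats completely monotone, regularly varying kernels $k$, possibly not integrable, with a bounded memory operator and uniform damping of high frequencies. There the squared norm of the semigroup on data with zero memory is asymptotic to a multiple of $k(2t)$.

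The systems in \cite{B1,B2,JLX} contain a coercive elastic term, and their rates are monotone in the kernel. In our case $Y(t)=\int_0^ty$ solves
\[
Y''+i(\Delta^2-\Delta)Y'+\int_0^\infty g(s)(-\Delta)^j\big(Y(t)-Y(t-s)\big)ds=0,
\]
which has no such term. Loreti and Sforza \cite{LS} study a wave equation with this degeneracy for exponentially decaying kernels.

\subsection{Notations}
We write $(\cdot,\cdot)$ for the complex inner product of $L^2(\Omega)$ and the dualities extending it, and $\|\cdot\|_{\bd}$ for the norm of $L^2(\bd)$. Let
\[
A=\Delta^2-\Delta,\qquad D(A)=H^4(\Omega)\cap H^2_0(\Omega),\qquad \D=\bigcap_{m\ge1}D(A^m)\subset C^\infty(\overline\Omega).
\]
The operator $A$ is positive and self-adjoint, and $\D$ contains its eigenfunctions and $C_c^\infty(\Omega)$. Let $V=H^j_0(\Omega)$ with the norm $\|\cdot\|_V$. Then $B=(-\Delta)^j$ is an isometry from $V$ onto $V'=H^{-j}(\Omega)$. Finally, set
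\[
\beta=2-\frac j2,\qquad \alpha_0=\infty,\qquad\alpha_1=\frac{17}6,\qquad\alpha_2=\frac{17}4,
\]
so that $\alpha_j=17/(4\beta)$ for $j=1,2$.

By \cite[Appendix A]{CJG}, the pair $U=(y,\eta^t)$ evolves under a contraction semigroup on $L^2(\Omega)\times L_j$, where $L_j=L^2_g(\R_+;V)$. Its generator is
\[
\mathcal A_j(y,\eta)=\Big(-iAy-\int_0^\infty g(s)B\eta(s)\,ds,\ y-\partial_s\eta\Big),
\]
defined when $y\in H^2_0(\Omega)$, $\eta(0)=0$ and the right-hand side lies in $L^2(\Omega)\times L_j$. The solution of \eqref{sys} is the trajectory with $U(0)=(\varphi,0)$.

\subsection{Main results}
The first result needs no information on the tail of the kernel.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold and $j\in\{0,1,2\}$. There is $C=C(\Omega,f)$ such that, for all $\varphi\in D(A)$, the solution of \eqref{sys} satisfies
\[
\int_0^\infty E_j(t)\,dt\le C\|A\varphi\|^2 .
\]
In particular $tE_j(t)\to0$ as $t\to\infty$.
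\end{theorem}

To find the leading term we prescribe the tail.

\begin{assumption}\label{A2}
There are $q>1$ and $\kappa\in[0,\infty)$ such that $s^qg(s)\to\kappa$ as $s\to\infty$.
\end{assumption}

For $q>2$ the kernel $f$ is integrable, and we put $Y_\infty=(iA+\|f\|_{L^1}B)^{-1}\varphi\in H^2_0(\Omega)$.

\begin{theorem}\label{T2}
Let $j\in\{0,1,2\}$ and let Assumptions \ref{A1} and \ref{A2} hold with $\kappa>0$ and $q<1+\alpha_j$. If $\varphi\in\D\setminus\{0\}$, the solution of \eqref{sys} satisfies $E_j(t)\sim c_q\,r_q(t)$ as $t\to\infty$, where $0<c_q<\infty$ and
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|c|c}
 & r_q(t) & c_q\\ \hline
1<q<\frac32 & t^{-q} & \displaystyle\frac\kappa2\int_0^\infty\|Y(t)\|_V^2\,dt\\
q=\frac32 & t^{-3/2}\log t & \displaystyle\frac{1}{8\pi^2\kappa}\,\|\varphi\|_{V'}^2\\
\frac32<q<2 & t^{-(3-q)} & \displaystyle\frac{(q-1)(2-q)\Gamma(2q-3)}{2\kappa\,\Gamma(2-q)\Gamma(q-1)^3}\,\|\varphi\|_{V'}^2\\
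q=2 & t^{-1}(\log t)^{-2} & \displaystyle\frac1{2\kappa}\,\|\varphi\|_{V'}^2\\
q>2 & t^{-(q-1)} & \displaystyle\frac{\kappa}{2(q-1)}\,\|Y_\infty\|_V^2
\end{array}
\]
\end{theorem}

For $j=1,2$ and shorter memories, the boundary determines the decay.

\begin{theorem}\label{T3}
Let $j\in\{1,2\}$ and let Assumptions \ref{A1} and \ref{A2} hold with $q=1+\alpha_j$ and $\kappa\ge0$. (Every kernel with $g(s)=o(s^{-1-\alpha_j})$ is included, with $\kappa=0$.) If $\varphi\in\D$, the solution of \eqref{sys} satisfies
\begin{equation}\label{limit}
\lim_{t\to\infty}t^{\alpha_j}E_j(t)=K_j\int_{\bd}|\Delta\varphi|^2\,dS+\frac{\kappa}{2\alpha_j}\|Y_\infty\|_V^2,
\qquad K_j=\frac{\Gamma(\alpha_j)\,f(0)^2}{(4-j)\pi\,(2g(0))^{\alpha_j}} .
\end{equation}
The boundary integral is positive for every eigenfunction $\varphi$ of $A$.
\end{theorem}

\begin{remark}
Concerning Problem \ref{p1}, we note the following.
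\begin{itemize}
\item[i.] The kernel given by $g(s)=(1+s)^{-q}$ satisfies both assumptions for each $q>1$. As $q$ grows, the decay exponent rises from $1$ to $3/2$, falls back to $1$, and rises again. For instance $q=4/3$, $q=5/3$ and $q=7/3$ all give the rate $t^{-4/3}$.
\item[ii.] The worst power is $q=2$. It shows that $o(t^{-1})$ in Theorem \ref{T1} cannot be replaced by $O(t^{-1-\delta})$ for any $\delta>0$.
\end{itemize}
\end{remark}

\begin{remark}
Concerning Problem \ref{p2}, let $f(s)=e^{-s}$ and $A\varphi=\mu\varphi$, $\varphi\neq0$.
\begin{itemize}
\item[i.] For $j=0$, the Laplace transform of $y$ is $(\lambda+i\mu+(\lambda+1)^{-1})^{-1}\varphi$. Its two poles lie in $\re\lambda<0$, so $E_0$ decays exponentially. In contrast, $E_1$ and $E_2$ have the exact orders $t^{-17/6}$ and $t^{-17/4}$, in every dimension.
\item[ii.] This does not contradict \cite{CJG}, because $(\varphi,0)\notin D(\mathcal A_j^2)$. The boundary term in \eqref{limit} is produced by the sudden start of the memory, and smoothing the trajectory in time removes it. The laws of Theorem \ref{T2} survive such smoothing, see Remark \ref{smooth}.
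\end{itemize}
\end{remark}

\subsection{Novelty and structure of the work}
For zero past history, Theorem \ref{T1} removes every condition on the tail of the kernel, and Theorems \ref{T2} and \ref{T3} replace upper bounds by limits. To our knowledge, neither the non-monotone law nor the boundary law has been observed before. We do not treat general past histories. When the right-hand side of \eqref{limit} vanishes, we obtain only $E_j(t)=o(t^{-\alpha_j})$.

The number $17$ has a simple informal explanation. For $j=1,2$ the function $B\varphi$ does not vanish on the boundary; for $j=2$ this is due to the mixed dispersion, since $B=A+\Delta$. Hence $B\varphi$ has spectral mass of order $N^{-1/4}$ on the eigenvalues of $A$ of size $N$. The start of the memory excites these modes with a factor $N^{-2}$, so they receive energy $N^{-17/4}$. They lose it at the rate $2g(0)N^{-\beta}$.

The proof does not use a modal expansion, since $A$ and $B$ do not commute. We compute $\int_0^\infty t^{2k}e^{-2\sigma t}E_j(t)\,dt$ as $\sigma\to0$ by Plancherel's formula, and then apply Karamata's theorem. Several ingredients are adapted from elsewhere. The lower bound for $|\hat f|$ is of Shea--Wainger type \cite{SW}. For $q\le2$, the transform of $Y$ behaves like that of a renewal density with infinite mean, as in \cite{Eri}. Lemma \ref{Lquasi} is a version for approximate eigenfunctions of the comparison between plates and membranes by Kuperman, Lin and Mangoubi \cite{KLM}. Lemma \ref{Llayer} is a fourth order analogue of the first term of heat content asymptotics \cite{BG}, proved by the classical boundary layer method.

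Section \ref{S2} contains the resolvent estimates and the analysis of high frequencies. Theorem \ref{T1} is proved in Section \ref{S3}, and Theorems \ref{T2} and \ref{T3} in Section \ref{S4}. Appendix \ref{App} states the Tauberian theorems we use and computes the boundary layer.

\section{Auxiliary results}\label{S2}
We always write $\lambda=\sigma+i\omega$ with $\sigma>0$, and $\tau=|\omega|$, $\rho=|\lambda|$. A hat denotes the Laplace transform. Constants $c,C>0$ do not depend on $\lambda$. Put
\[
h=f'',\qquad F(t)=\int_0^tf,\qquad e_\lambda(s)=\int_0^se^{-\lambda t}dt,\qquad |u|_g^2=\int_0^\infty g|u|^2ds ,
\]
and note that $\hat f(\lambda)=\int_0^\infty g\,e_\lambda\,ds$. We begin with the kernel.

\begin{lemma}\label{Lker}
The function $\re\hat f$ is positive, and bounded away from zero on bounded subsets of $\{\sigma>0\}$. Moreover
\begin{equation}\label{fhat}
cF(1/\rho)\le|\hat f(\lambda)|\le\frac{2f(0)}\rho,\qquad
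\hat f(\lambda)=\frac{f(0)}\lambda-\frac{g(0)-\hat h(\lambda)}{\lambda^2},
\end{equation}
where $\hat h(\lambda)\to0$ as $\tau\to\infty$, uniformly in $\sigma$. Also $|e_\lambda(s)|\le\min(s,2/\rho)$ and, for each integer $l\ge0$,
\begin{equation}\label{elam}
|\partial_\lambda^le_\lambda(s)|\le \frac C\rho\min\Big(s,\frac1\sigma\Big)^l,\qquad
\int_\R|\partial^l_\lambda e_\lambda|_g^2\,d\omega=2\pi\int_0^\infty t^{2l}e^{-2\sigma t}f(t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Since $f(t)=\int_0^\infty h(s)(s-t)_+ds$, we have
\begin{equation}\label{Q}
\hat f(\lambda)=\int_0^\infty h(s)s^2Q(\lambda s)\,ds,\qquad Q(z)=\int_0^1(1-u)e^{-zu}du=\frac{z-1+e^{-z}}{z^2}.
\end{equation}
For real $x\ne0$, $x^2Q(ix)=1-\cos x-i(x-\sin x)$. Also $Q(0)=1/2$, and $zQ(z)\to1$ at infinity in $\re z\ge0$. By the minimum principle $\re Q>0$ for $\re z>0$. So $Q$ has no zero in $\re z\ge0$, and $|Q(z)|\ge c/(1+|z|)$ there.

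Restrict the first integral in \eqref{Q} to a compact interval on which $h>0$. Its real part is then a minorant of $\re\hat f$ that is continuous and positive on $\{\sigma\ge0\}$. This gives the first claim.

If $\re z\ge0$ and $\im z\ge0$, then $\im Q(z)\le0$, because a non-negative non-increasing function has a non-negative sine transform. So for fixed $\lambda$ all the values $Q(\lambda s)$ lie in one quadrant, and
\[
|\hat f(\lambda)|\ge c\int_0^\infty\frac{h(s)s^2}{1+\rho s}\,ds\ge c\int_0^\infty h(s)\,s\min(s,1/\rho)\,ds\ge cF(1/\rho).
\]
The rest of \eqref{fhat} and the bound in \eqref{elam} follow by integration by parts. The limit of $\hat h$ is the Riemann--Lebesgue lemma. The identity in \eqref{elam} is Plancherel's formula for $t^le^{-\sigma t}\mathbf 1_{\{0<t<s\}}$, integrated against $g(s)\,ds$.
\end{proof}

Next we introduce $T=T(\lambda)=\lambda+iA+\hat f(\lambda)B$.

\begin{lemma}\label{Lres}
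The operator $T(\lambda)$ is an isomorphism from $H^2_0$ to $H^{-2}$ and from $D(A)$ to $L^2$. Its inverse $R=R(\lambda)$ is holomorphic, and
\begin{equation}\label{Rbound}
\|R\|_{L^2\to L^2}\le\frac1\sigma,\qquad\|R\|_{V'\to V}\le\frac1{\re\hat f}.
\end{equation}
For $\psi\in V'$, the function $m_\psi(\lambda)=(R\psi,\psi)$ satisfies
\begin{equation}\label{Rem}
\re m_\psi=\sigma\|R\psi\|^2+\re\hat f\,\|R\psi\|_V^2,
\end{equation}
\begin{equation}\label{mass}
\int_{\tau\le x}\re m_\psi\,d\omega\le\frac{2\pi x\|\psi\|_{V'}^2}{\hat f(\sigma+x)}\quad(x>0),\qquad
\int_\R\re m_\psi\,d\omega\le\pi\|\psi\|^2\quad(\psi\in L^2).
\end{equation}
Finally, $\hat y=R\varphi$ and, for each integer $k\ge0$,
\begin{equation}\label{Planch}
J_k(\sigma):=\int_0^\infty t^{2k}e^{-2\sigma t}E_j(t)\,dt=\frac1{4\pi}\int_\R\Big(\|\hat y^{(k)}\|^2+\|\partial_\lambda^k(e_\lambda\hat y)\|_{L_j}^2\Big)d\omega .
\end{equation}
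\end{lemma}

\begin{proof}
For $v\in H^2_0$ we have $\re(Tv,v)=\sigma\|v\|^2+\re\hat f\|v\|_V^2$ and $\im(Tv,v)\ge\|\Delta v\|^2-C_\lambda\|v\|_V^2$. Hence $\|\Delta v\|^2\le C_\lambda|(Tv,v)|$ and the Lax--Milgram theorem applies. This also works at $\lambda=0$ when $f\in L^1$. The coefficient of $\Delta^2$ in $T$ is $i$ or $i+\hat f\ne0$, so elliptic regularity gives $R(L^2)\subset D(A)$. The formula for $\re(Tv,v)$ gives \eqref{Rbound} and \eqref{Rem}.

The non-negative harmonic function $\re m_\psi$ dominates its Poisson integral:
\[
\int_\R\frac{x^2}{x^2+\omega^2}\re m_\psi(\sigma+i\omega)\,d\omega\le\pi x\re m_\psi(\sigma+x).
\]
With \eqref{Rbound} this gives the first bound in \eqref{mass}, and the second one as $x\to\infty$. Solving $(\lambda-\mathcal A_j)\hat U=(\varphi,0)$ gives $\hat U=(\hat y,e_\lambda\hat y)$ with $T\hat y=\varphi$. Then \eqref{Planch} is Plancherel's formula for $t^ke^{-\sigma t}U(t)$.
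\end{proof}

We record two consequences of the definition of $R$. For $u\in D(A)$ and $p\ge1$,
\begin{align}
Ru&=\lambda^{-1}\big(u-iRAu-\hat fRBu\big),\label{expand}\\
TR^{(p)}&=-pR^{(p-1)}-\sum_{l=1}^p\binom pl\hat f^{(l)}BR^{(p-l)}.\label{Leib}
\end{align}

At high frequencies we use the following norm on $D(A)$, which depends on $\omega$:
\[
[v]=\|v\|+\tau^{-3/4}\|(A+\omega)v\| .
\]
With respect to this norm, the form of $B$ is close to a scalar.

\begin{lemma}\label{Lquasi}
For $\tau\ge2$ and $u,v\in D(A)$,
\begin{equation}\label{Bv}
\|Bv\|\le C\tau^{j/2}[v],\qquad\|v\|_V^2\le C\tau^{j/2}[v]^2,
\end{equation}
\begin{equation}\label{quasi}
|(Bu,v)-\tau^{j/2}(u,v)|\le C\tau^{j/2-1/8}[u][v].
\end{equation}
\end{lemma}

\begin{proof}
We have $\|Av\|\le\tau[v]$ and $\|Bv\|\le C\|Av\|^{j/2}\|v\|^{1-j/2}$, which gives \eqref{Bv}. In particular $\|\nabla v\|\le C\tau^{1/4}[v]$ and $\|v\|_{H^2}\le C\tau^{1/2}[v]$. By polarization it suffices to prove \eqref{quasi} for $u=v$.

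If $\omega>0$, then $\|v\|\le\tau^{-1/4}[v]$ and $\|Av\|\le\tau^{3/4}[v]$. Both terms on the left of \eqref{quasi} are then $O(\tau^{j/2-1/2}[v]^2)$. So let $\omega=-\tau$ and $r=(A-\tau)v$. The case $j=0$ is trivial. For $j=2$ it is enough to note that $(Bv,v)-\tau\|v\|^2=(r,v)-\|\nabla v\|^2$.

Let $j=1$. Take a smooth real vector field $X$ on $\overline\Omega$ with $X=\nu$ on $\bd$. On the boundary, $X\cdot\nabla v=0$ and $\partial_\nu(X\cdot\nabla v)=\Delta v$. Green's formula therefore gives the Rellich identity
\[
\re(\Delta^2v,X\cdot\nabla v)=\re(\Delta v,\Delta(X\cdot\nabla v))-\|\Delta v\|_{\bd}^2=-\tfrac12\|\Delta v\|^2_{\bd}+O(\|v\|_{H^2}^2).
\]
Since $\Delta^2v=r+\Delta v+\tau v$ and $\re(v,X\cdot\nabla v)=O(\|v\|^2)$, we obtain
\[
\|\Delta v\|_{\bd}^2\le C\big(\|v\|_{H^2}^2+\tau\|v\|^2+\|r\|\|\nabla v\|\big)\le C\tau[v]^2 .
\]

Let $\xi\ge1$ solve $\xi(\xi+1)=\tau$, so that $|\xi-\sqrt\tau|\le1$. The function $w=-\Delta v-\xi v$ satisfies $(-\Delta+\xi+1)w=r$ in $\Omega$ and $w=-\Delta v$ on $\bd$. Let $z\in H^2\cap H^1_0$ solve $(-\Delta+\xi+1)z=v$. Then $\xi\|z\|+\xi^{1/2}\|\nabla z\|+\|z\|_{H^2}\le C\|v\|$, and the trace inequality gives
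\[
\|\partial_\nu z\|_{\bd}^2\le C\|z\|_{H^1}\|z\|_{H^2}\le C\tau^{-1/4}\|v\|^2.
\]
Consequently
\[
\big|\|\nabla v\|^2-\xi\|v\|^2\big|=|(w,v)|=\Big|(r,z)-\int_{\bd}w\,\overline{\partial_\nu z}\,dS\Big|\le C(\tau^{1/4}+\tau^{3/8})[v]^2 .\qedhere
\]
\end{proof}

From now on $0<\sigma\le1$. The effective damping at frequency $\omega$ is
\[
\gamma=\sigma+g(0)\tau^{-\beta}.
\]
Note that $\gamma\le C$ for $\tau\ge2$.

\begin{lemma}\label{Ldamp}
There are $\omega_0\ge2$ and a function $\delta(\tau)$ tending to $0$ as $\tau\to\infty$, both independent of $\sigma$, such that for $\tau\ge\omega_0$, $u,v\in D(A)$ and $\psi\in L^2$,
\begin{equation}\label{damp}
|(Tu,v)+(u,Tv)-2\gamma(u,v)|\le\delta(\tau)\gamma[u][v],
\end{equation}
\begin{equation}\label{Rhigh}
\gamma[R\psi]^2\le C\big(\re m_\psi+\tau^{-3/2}\|\psi\|^2\big),\qquad[R\psi]\le C\gamma^{-1}\|\psi\| .
\end{equation}
\end{lemma}

\begin{proof}
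We have $(Tu,v)+(u,Tv)=2\sigma(u,v)+2\re\hat f\,(Bu,v)$. By \eqref{fhat}, $\tau^2\re\hat f=g(0)+f(0)\sigma+o(1)$. So \eqref{damp} follows from \eqref{quasi} and $\sigma\tau^{-\beta}\le\gamma\tau^{-\beta}$.

Let $v=R\psi$. Then $i(A+\omega)v=\psi-\sigma v-\hat fBv$, and $\|\hat fBv\|\le C\|v\|+C\tau^{-1}\|(A+\omega)v\|$. For large $\tau$ this yields $[v]\le C(\|v\|+\tau^{-3/4}\|\psi\|)$. By \eqref{damp}, $\gamma\|v\|^2\le\re m_\psi+\delta(\tau)\gamma[v]^2$. For $\omega_0$ large these two bounds give the first part of \eqref{Rhigh}. The second part follows from it, since $\re m_\psi\le[v]\|\psi\|$.
\end{proof}

The next lemma shows how boundary values appear in $m_\psi$.

\begin{lemma}\label{Lbd}
Let $\psi\in C^\infty(\overline\Omega)$ and $\chi\in C_c^\infty(0,\infty)$. As $N\to\infty$, uniformly in $\sigma\in(0,1]$,
\begin{equation}\label{mlimit}
N^{1/4}\int_\R\chi(\tau/N)\re m_\psi\,d\omega\longrightarrow I(\chi):=\|\psi\|_{\bd}^2\int_0^\infty\chi(x)x^{-5/4}dx .
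\end{equation}
Moreover, with $C$ depending on $\psi$,
\begin{equation}\label{dyadic}
\int_{N\le\tau\le2N}\gamma[R\psi]^2d\omega\le CN^{-1/4}\qquad(N\ge\omega_0).
\end{equation}
\end{lemma}

\begin{proof}
Let $R_0=(\lambda+iA)^{-1}$ and $m^0=(R_0\psi,\psi)$. We have $R-R_0=-\hat fRBR_0$ and $\|BR_0\|\le C\|AR_0\|\le C\rho/\re\lambda$. By \eqref{fhat} and \eqref{Rbound}, $|m_\psi-m^0|\le C(\re\lambda)^{-2}$ in the whole right half-plane.

We now use the usual argument for boundary values of holomorphic functions of polynomial growth. For $s>0$ put $\Phi(s)=\int\chi(\tau/N)(m_\psi-m^0)(s+i\omega)\,d\omega$. By the Cauchy--Riemann equations, derivatives in $s$ can be moved onto $\chi$, so $|\Phi^{(p)}(s)|\le C_pN^{1-p}s^{-2}$. Taylor's formula at $s=N$ gives
\[
|\Phi(\sigma)|\le\sum_{p=0}^2N^p|\Phi^{(p)}(N)|+\int_\sigma^Ns^2|\Phi'''(s)|\,ds\le\frac CN .
\]

Let $\mu_\psi$ be the spectral measure of $A$ associated with $\psi$. Then
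\[
\re m^0=\int\frac{\sigma\,d\mu_\psi(x)}{\sigma^2+(\omega+x)^2}.
\]
The Poisson integral of $\chi(|\cdot|)$ at height $\sigma/N$ differs from $\chi(|\cdot|)$ by $O(1/N)$ uniformly. Therefore
\[
\int_\R\chi(\tau/N)\re m_\psi\,d\omega=\pi\int\chi(x/N)\,d\mu_\psi(x)+O(1/N),
\]
and \eqref{mlimit} follows from Lemma \ref{Llayer}. For \eqref{dyadic}, integrate \eqref{Rhigh}. Use \eqref{mlimit} with $\chi\ge\mathbf 1_{[1,2]}$ for large $N$, and \eqref{mass} for bounded $N$.
\end{proof}

Define
\[
\Theta(x)=\sigma^{-x}\ \ (x>0),\qquad\Theta(0)=\log(e/\sigma),\qquad\Theta(x)=1\ \ (-\infty\le x<0).
\]
Sum \eqref{dyadic} over dyadic $N$, treating $N^{-\beta}\ge\sigma$ and $N^{-\beta}<\sigma$ separately. For $\psi\in C^\infty(\overline\Omega)$ and $s,p\ge0$ this gives
\begin{equation}\label{sum}
\int_{\tau\ge\omega_0}\tau^{-s}\gamma^{-2p}[R\psi]^2d\omega\le C\sum_N\frac{N^{-s-1/4}}{(\sigma+N^{-\beta})^{2p+1}}\le C\,\Theta\Big(2p+1-\frac{4s+1}{4\beta}\Big).
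\end{equation}

In the rest of this section Assumption \ref{A2} holds, and
\begin{equation}\label{k}
k=\lceil q\rceil-1,\qquad\text{so that}\quad1\le k<q<2k+1 .
\end{equation}
Then $\int s^kh\,ds=k\int s^{k-1}g\,ds<\infty$. Hence \eqref{fhat} gives
\begin{equation}\label{fder}
|\hat f^{(l)}(\lambda)|\le C\tau^{-2}\qquad(1\le l\le k,\ \tau\ge\omega_0).
\end{equation}

\begin{lemma}\label{Lder}
Let $\psi\in C^\infty(\overline\Omega)$. Then
\begin{equation}\label{Rp}
[R^{(p)}\psi]\le C\gamma^{-p}[R\psi]\qquad(0\le p\le k,\ \tau\ge\omega_0).
\end{equation}
For $\chi\in C_c^\infty(0,\infty)$, as $N\to\infty$ and uniformly in $\sigma\in(0,1]$,
\begin{equation}\label{klimit}
N^{1/4}\int_\R\chi(\tau/N)\gamma^{2k+1}\|R^{(k)}\psi\|^2d\omega\longrightarrow\frac{(2k)!}{4^k}I(\chi).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{fder} and \eqref{Bv}, $\|\hat f^{(l)}Bv\|\le C\tau^{-\beta}[v]$ for $1\le l\le k$. So \eqref{Rp} follows by induction from \eqref{Leib} and \eqref{Rhigh}. For $w_p=(-\gamma)^pR^{(p)}\psi/p!$ we then have
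\[
[w_p]\le C[w_0],\qquad Tw_0=\psi,\qquad\|Tw_p-\gamma w_{p-1}\|\le C\tau^{-\beta}\gamma[w_0]\quad(1\le p\le k).
\]

Let $p\ge1$. We have $(w_p,\psi)=(-\gamma)^pm_\psi^{(p)}/p!$ and $|\partial_\omega(\chi(\tau/N)\gamma^p)|\le C\gamma^p/N$. One integration by parts, the Cauchy--Schwarz inequality and \eqref{dyadic} give
\begin{equation}\label{ibp}
\Big|\int\chi(\tau/N)(w_p,\psi)\,d\omega\Big|\le\frac CN\int_{\tau/N\in\operatorname{supp}\chi}\gamma[w_0]\,d\omega\le CN^{-5/8}.
\end{equation}

Set $I_{p,l}=N^{1/4}\int\chi(\tau/N)\gamma\,(w_p,w_l)\,d\omega$ for $0\le p,l\le k$, and $I_{-1,l}=I_{p,-1}=0$. Apply \eqref{damp} to the pair $w_p,w_l$ and integrate against $N^{1/4}\chi(\tau/N)$. By \eqref{dyadic} and \eqref{ibp},
\[
2I_{p,l}=I_{p-1,l}+I_{p,l-1}+o(1)\qquad\text{for }(p,l)\ne(0,0).
\]
For $p=l=0$ the same computation and \eqref{mlimit} give $I_{0,0}\to I(\chi)$. By induction $I_{p,l}\to\binom{p+l}p2^{-p-l}I(\chi)$. The case $p=l=k$ is \eqref{klimit}.
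\end{proof}

We can now describe the high frequencies of the solution. This is the main lemma of the section.

\begin{lemma}\label{Lkey}
Let $\varphi\in\D$ and $0\le p\le k$. Then
\begin{align}
H(\sigma)&:=\frac1{4\pi}\int_{\tau\ge\omega_0}\|\hat y^{(k)}\|^2d\omega\le C\,\Theta(2k+1-\alpha_j),\label{H}\\
D_p(\sigma)&:=\int_{\tau\ge\omega_0}\tau^{-2}\|\hat y^{(p)}\|_V^2\,d\omega\le C\,\Theta(2p-\alpha_j).\label{Dp}
\end{align}
If $j\in\{1,2\}$ and $2k+1>\alpha_j$, then, as $\sigma\to0$,
\begin{equation}\label{Hlimit}
H(\sigma)=\big(K_j\|\Delta\varphi\|_{\bd}^2+o(1)\big)\,\Gamma(2k+1-\alpha_j)\,(2\sigma)^{\alpha_j-2k-1}.
\end{equation}
\end{lemma}

\begin{proof}
On $\D$ write $B=B^\flat+B^\sharp$, where $(B^\flat,B^\sharp)$ is $(\mathrm{Id},0)$, $(0,-\Delta)$ or $(A,\Delta)$ for $j=0,1,2$. Thus $B^\flat$ preserves $\D$. Put $\psi=B^\sharp\varphi$. Let $M=3$ if $j=1,2$, and let $M$ be a large integer if $j=0$.

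Apply \eqref{expand} to $\varphi$. Apply it again to the terms produced by $A$ and $B^\flat$, and so on, for $M$ rounds in all. A term containing $B^\sharp$ that is created in round $m$ carries at least $m+1$ factors $\lambda^{-1}$ or $\hat f$. We obtain finite sums
\[
\hat y=-\frac{\hat f}\lambda R\psi+\sum_\ell a_\ell u_\ell+\sum_\ell b_\ell R\psi_\ell,\qquad u_\ell\in\D,\quad\psi_\ell\in C^\infty(\overline\Omega),
\]
where $a_\ell$ and $b_\ell$ are monomials in $\lambda^{-1}$ and $\hat f$, of degree at least $1$ and at least $M$, respectively.

By \eqref{fhat} and \eqref{fder}, a monomial of degree $m$ is $O(\tau^{-m})$, and its derivatives of orders $1,\dots,k$ are $O(\tau^{-m-1})$. Also $-\hat f/\lambda=f(0)\tau^{-2}+O(\tau^{-3})$. With \eqref{Rp}, and since $\psi=0$ when $j=0$, we get
\begin{gather*}
\hat y^{(p)}=f(0)\tau^{-2}R^{(p)}\psi+z_p+\tilde z_p,\\
\|z_p\|_{H^2}\le C\tau^{-1},\qquad[\tilde z_p]\le C\tau^{-M}\gamma^{-p}\Big([R\psi]+\sum_\ell[R\psi_\ell]\Big).
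\end{gather*}
The terms $z_p$ contribute $O(1)$ to $H$ and $D_p$. For $j=0$ so do the terms $\tilde z_p$, by \eqref{sum} with $M$ large. For $j=1,2$, \eqref{H} follows from \eqref{sum} with $s=4$. Likewise \eqref{Dp} follows from \eqref{Bv} and \eqref{sum} with $s=4+\beta$.

We turn to \eqref{Hlimit}. By \eqref{sum} with $s=6$, the integral of $\|z_k+\tilde z_k\|^2$ is $o(\sigma^{\alpha_j-2k-1})$. Take $N=\sigma^{-1/\beta}$ and $W(x)=x^{-4}(1+g(0)x^{-\beta})^{-2k-1}$. Then
\[
\sigma^{2k+1-\alpha_j}H(\sigma)=\frac{f(0)^2}{4\pi}N^{1/4}\int_{\tau\ge\omega_0}W(\tau/N)\gamma^{2k+1}\|R^{(k)}\psi\|^2d\omega+o(1).
\]
By \eqref{Rp} and \eqref{dyadic}, the region $2^m\le\tau/N\le2^{m+1}$ contributes at most $C2^{-m/4}W(2^m)$. This is summable over $m\in\mathbb Z$, because $\beta(2k+1)>17/4$. So we may cut $W$ off smoothly near $0$ and $\infty$, apply \eqref{klimit}, and then remove the cutoff. The limit is
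\[
\frac{f(0)^2}{4\pi}\frac{(2k)!}{4^k}\|\Delta\varphi\|_{\bd}^2\int_0^\infty W(x)x^{-5/4}dx .
\]
The substitution $u=g(0)x^{-\beta}$ shows that the last integral equals
\[
\frac{\Gamma(\alpha_j)\Gamma(2k+1-\alpha_j)}{\beta\,g(0)^{\alpha_j}\,(2k)!}.
\]
Since $2\beta=4-j$, this is \eqref{Hlimit}.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S3}
Let $\|A\varphi\|=1$. By \eqref{Planch} with $k=0$, it suffices to bound
\[
\int_\R\big(\|\hat y\|^2+|e_\lambda|_g^2\|\hat y\|_V^2\big)\,d\omega
\]
uniformly in $\sigma\in(0,1]$. We split the proof into two parts.

\medskip\noindent\textbf{a) Frequencies away from zero.}
For $\tau\ge\omega_0$, by \eqref{expand}, \eqref{Bv} and $|e_\lambda|_g\le C/\tau$, the integrand is at most
\[
C\tau^{-2}\big(1+[RA\varphi]^2+[RB\varphi]^2\big).
\]
Since $\tau^{-2}\le C\gamma$, its integral is bounded by \eqref{Rhigh} and \eqref{mass}. For $\tau\le\omega_0$ we have $\|\hat y\|_V\le C$, by Lemma \ref{Lker} and \eqref{Rbound}. So only the second term, on the set $\rho\le1$, remains to be estimated.

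\medskip\noindent\textbf{b) Frequencies near zero.}
For $L=1,2,4,\dots$ let $Z_L=\{\omega:\ 1/(2L)<\rho\le1/L\}$. If $Z_L$ is not empty, then $\sigma\le1/L$. On $Z_L$, Lemma \ref{Lker} gives
\[
\re\hat f\ge c,\qquad|\hat f|\ge cF(L),\qquad|e_\lambda|_g^2\le16\int_0^\infty g(s)\min(s,L)^2ds=32\int_0^Lsf(s)\,ds .
\]
It also gives $\hat f(\sigma+1/L)\ge cF(L/2)\ge cF(L)/2$. So \eqref{Rem} and \eqref{mass} imply
\begin{equation}\label{ZL}
\int_{Z_L}\|R\psi\|_V^2\,d\omega\le\frac{C\|\psi\|_{V'}^2}{LF(L)}\qquad(\psi\in V').
\end{equation}

We improve the power of $F(L)$ by using the regularity of $\varphi$. Let $w=B^{-1}\varphi\in V$, so that $\|w\|_{H^4}\le C$. For $0<\eps\le1$ there is $w_\eps\in D(A)$ with
\[
\|w-w_\eps\|_V^2\le C\eps,\qquad\|Aw_\eps\|\le C\eps^{-4}.
\]
Indeed, for $j=0,2$ take $w_\eps=w$. For $j=1$, multiply $w$ by a cutoff at scale $\eps$ which vanishes near $\bd$ and equals $1$ outside the boundary strip of width $\eps$. Since $w\in H^2\cap H^1_0$, the integral of $|\nabla w|^2+\eps^{-2}|w|^2$ over that strip is $O(\eps)$.

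From $RTw_\eps=w_\eps$ we get
\[
\hat y=RB(w-w_\eps)+\hat f^{-1}\big(w_\eps-\lambda Rw_\eps-iRAw_\eps\big).
\]
Choose $\eps=(F(1)/F(L))^{1/5}$. Then \eqref{ZL} yields
\[
\int_{Z_L}\|\hat y\|_V^2\,d\omega\le\frac CL\Big(\frac\eps{F(L)}+\frac1{F(L)^2}+\frac{\eps^{-8}}{F(L)^3}\Big)\le\frac C{LF(L)^{6/5}} .
\]
Summing over $L$ and using $F'=f$, we conclude that
\[
\int_{\rho\le1}|e_\lambda|_g^2\|\hat y\|_V^2\,d\omega\le C\int_0^\infty sf(s)\sum_{L\ge s}\frac{1}{LF(L)^{6/5}}\,ds\le C+C\int_1^\infty\frac{f(s)}{F(s)^{6/5}}\,ds<\infty .
\]
This proves the integral bound. Since $E_j$ is non-increasing, $tE_j(t)\le2\int_{t/2}^tE_j\to0$.\qed

\section{Proof of Theorems \ref{T2} and \ref{T3}}\label{S4}
We prove both theorems together. Thus $q\le1+\alpha_j$, and $k$ is given by \eqref{k}. Define $r_q$ and $c_q$ by the table in Theorem \ref{T2}, also when $q=1+\alpha_j$. Let $\alpha\le q$ be the exponent for which $t^\alpha r_q(t)$ is a power of $\log t$. Put
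\[
S(\sigma)=\int_2^\infty t^{2k}e^{-2\sigma t}r_q(t)\,dt\sim\Gamma(2k+1-\alpha)(2\sigma)^{-2k-1}r_q\big(1/(2\sigma)\big).
\]
It is enough to show that, as $\sigma\to0$,
\begin{equation}\label{goal}
J_k(\sigma)-H(\sigma)=(c_q+o(1))S(\sigma).
\end{equation}

Indeed, if $q<1+\alpha_j$, then $\alpha<\alpha_j$, and $H=o(S)$ by \eqref{H}. If $q=1+\alpha_j$, then $H/S\to K_j\|\Delta\varphi\|^2_{\bd}$ by \eqref{Hlimit}. In both cases $J_k/S$ tends to the constant $c_*$ claimed in the theorem. By Theorem \ref{Kar}(a), for each $\theta>1$,
\[
\int_L^{\theta L}t^{2k}E_j(t)\,dt=(c_*+o(1))\int_L^{\theta L}t^{2k}r_q(t)\,dt\qquad(L\to\infty).
\]
On this interval $E_j(\theta L)\le E_j(t)\le E_j(L)$. Letting $L\to\infty$ and then $\theta\to1$ gives $E_j/r_q\to c_*$.

By \eqref{Planch}, the left side of \eqref{goal} has two parts:
\begin{equation}\label{two}
J_k-H=\frac1{4\pi}\int_{\tau\le\omega_0}\|\hat y^{(k)}\|^2d\omega+\frac1{4\pi}\int_\R\|\partial_\lambda^k(e_\lambda\hat y)\|_{L_j}^2d\omega .
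\end{equation}
We call a term \emph{negligible} if the integral of its squared norm is $o(S)$. Such terms can be discarded, by the triangle inequality.

\medskip\noindent\textbf{a) $q>2$.}
Here $S$ has the order $\sigma^{-(2k+2-q)}$. We expand
\[
\partial_\lambda^k(e_\lambda\hat y)=\sum_{l+p=k}\binom kl\partial_\lambda^le_\lambda\,\hat y^{(p)}.
\]
Since $g(s)\le C(1+s)^{-q}$, \eqref{elam} gives
\begin{equation}\label{eq}
|\partial_\lambda^le_\lambda|_g^2\le C\rho^{-2}\Theta(2l+1-q),\qquad\int_\R|\partial^l_\lambda e_\lambda|_g^2\,d\omega\le C\,\Theta(2l+2-q).
\end{equation}
By \eqref{Dp} and $\alpha_j\ge q-1$, each term contributes at most $C\Theta(2l+1-q)\Theta(2p+1-q)$ on $\tau\ge\omega_0$. This is $o(S)$, because $(2l+1-q)_++(2p+1-q)_+\le2k+1-q$.

Now let $\tau\le\omega_0$, where $\|R\|_{V'\to V}\le C$. Fix $b$ with $(q-2)/2<b<q-2$. Then $t^bf\in L^1$, so $|\hat f^{(l)}|\le C\sigma^{-(l-b)_+}$. As $(l-b)_++(p-b)_+\le(l+p-b)_+$, induction in \eqref{Leib} gives
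\[
\|\hat y^{(p)}\|_V\le C\sigma^{-(p-b)_+}.
\]
For $p\ge1$ and $l=k-p$, the inequality $2b>q-2$ implies
\[
2(p-b)_++(2l+2-q)_+<2k+2-q .
\]
So the first integral in \eqref{two} is $o(S)$, and by \eqref{eq} all terms with $p\ge1$ are negligible.

The remaining term is $\partial_\lambda^ke_\lambda\,\hat y$. By the first bound in \eqref{eq}, it is negligible on $\tau\ge\eps$ for each fixed $\eps>0$, and so is $\partial_\lambda^ke_\lambda\,Y_\infty$. As $\lambda\to0$, $T(\lambda)$ converges in norm to the isomorphism $iA+\|f\|_{L^1}B:H^2_0\to H^{-2}$. Hence $\hat y\to Y_\infty$ in $V$. By \eqref{elam},
\[
J_k-H=\tfrac12\|Y_\infty\|_V^2\int_0^\infty t^{2k}e^{-2\sigma t}f(t)\,dt+o(S).
\]
Since $t^{q-1}f(t)\to\kappa/(q-1)$, this is \eqref{goal}.

\medskip\noindent\textbf{b) $1<q\le2$.}
Now $k=1$ and $\kappa>0$. Put $a=q-1\in(0,1]$. Since $\alpha_j>2$, \eqref{Dp} gives
\begin{equation}\label{D01}
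D_0+D_1\le C .
\end{equation}

We first describe $\hat f$ near zero. Uniformly as $\lambda\to0$ in the half-plane,
\begin{equation}\label{f0}
\hat f(\lambda)\sim\kappa_a\lambda^{a-1}\quad(a<1),\qquad\hat f(\lambda)\sim\kappa\log(1/\rho)\quad(a=1),
\end{equation}
where $\kappa_a=\kappa\Gamma(1-a)/a$. For $a<1$ and $|\zeta|=1$, write
\[
\rho^{1-a}\hat f(\rho\zeta)=\int_0^\infty\rho^{-q}g(u/\rho)e_\zeta(u)\,du.
\]
We have $|e_\zeta(u)|\le\min(u,2)$ and $\rho^{-q}g(u/\rho)\le Cu^{-q}$. So the integral tends, uniformly in $\zeta$, to $\kappa\int_0^\infty u^{-q}e_\zeta(u)\,du=\kappa_a\zeta^{a-1}$. For $a=1$, the bounds $|e_\lambda(s)-s|\le\rho s^2$ and $|e_\lambda|\le2/\rho$ give $\hat f=\int_0^{1/\rho}sg\,ds+O(1)$. This proves \eqref{f0}.

Next, $|Q'(z)|\le C(1+|z|)^{-2}$ for $\re z\ge0$. So \eqref{Q} and Fubini's theorem give
\[
|\hat f'(\lambda)|\le C\int_0^\infty h(s)\,s\min(s,1/\rho)^2ds\le C\int_0^\infty g(s)\min(s,1/\rho)^2ds\le C\rho^{a-2}.
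\]
The last inequality also shows that $|e_\lambda|_g^2\le C\rho^{a-2}$.

By \eqref{f0} and Lemma \ref{Lker}, $|\hat f|\le C\re\hat f$ for $\tau\le\omega_0$. So $\hat fR:V'\to V$ is uniformly bounded there. For $v\in C_c^\infty(\Omega)$ we have $\hat fRBv=v-R(\lambda+iA)v\to v$ in $V$ as $\lambda\to0$. By density the convergence holds for all $v\in V$, in particular for $w=B^{-1}\varphi$. Note that $\|w\|_V=\|\varphi\|_{V'}$. Using also $\hat y'=-R(1+\hat f'B)\hat y$, we obtain
\begin{equation}\label{ylow}
\lim_{\lambda\to0}\hat f\hat y=w\ \text{ in }V,\qquad\|\hat y\|_V\le\frac C{|\hat f|},\qquad\|\hat y'\|_V\le\frac{C\rho^{a-2}}{|\hat f|^2}\le C\rho^{-a}\qquad(\tau\le\omega_0).
\end{equation}
The first integral in \eqref{two} is therefore $O(\sigma^{-1})$, while $S\ge c\sigma^{-3/2}$. For the second integral we distinguish three cases.

\medskip\noindent\textbf{Case 1.} $a=1$.
Let $\Lambda=\log(1/\sigma)$, so that $S$ has the order $\sigma^{-2}\Lambda^{-2}$. We have
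\[
\partial_\lambda(e_\lambda\hat y)=\partial_\lambda e_\lambda\,\hat y+e_\lambda\hat y',\qquad|\partial_\lambda e_\lambda|_g^2\le C\sigma^{-1}\rho^{-2},\qquad|e_\lambda|_g^2\le C\min(\rho^{-1},\rho^{-2}).
\]
By \eqref{ylow} and \eqref{D01}, the region $\tau\ge\sigma\Lambda^4$ contributes $O(\sigma^{-2}\Lambda^{-4})$. The integral of $|\partial_\lambda e_\lambda|_g^2$ over that region obeys the same bound.

On $\tau\le\sigma\Lambda^4$ we have $\hat f\sim\kappa\Lambda$ uniformly. There $e_\lambda\hat y'$ contributes at most $C\Lambda^{-4}\int\rho^{-3}d\omega=O(\sigma^{-2}\Lambda^{-4})$, and $\kappa\Lambda\hat y\to w$. By \eqref{elam},
\[
J_1-H\sim\frac{\|w\|_V^2}{2\kappa^2\Lambda^2}\int_0^\infty t^2e^{-2\sigma t}f(t)\,dt .
\]
As $f(t)\sim\kappa/t$, this is \eqref{goal}.

\medskip
In the other two cases $a<1$. We use $\hat Y=\hat y/\lambda$ and write
\begin{equation}\label{split}
\partial_\lambda(e_\lambda(s)\hat y)=se^{-\lambda s}\hat Y+(1-e^{-\lambda s})\hat Y' .
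\end{equation}
By \eqref{f0} and \eqref{ylow},
\begin{equation}\label{Ylow}
\lim_{\lambda\to0}\lambda^a\hat Y=\frac w{\kappa_a},\qquad\|\hat Y\|_V\le C\rho^{-a},\qquad\|\hat Y'\|_V\le C\rho^{-a-1}\qquad(\tau\le\omega_0).
\end{equation}
By \eqref{D01}, the integral of $\|\hat Y\|_V^2+\|\hat Y'\|_V^2$ over $\tau\ge\omega_0$ is bounded.

\medskip\noindent\textbf{Case 2.} $0<a\le1/2$.
Here $S$ has the order $\sigma^{a-2}$ if $a<1/2$, and $\sigma^{-3/2}\log(1/\sigma)$ if $a=1/2$. The second term of \eqref{split} contributes at most $C+C\int\rho^{-a-2}d\omega\le C\sigma^{-a-1}$, so it is negligible. The first term contributes
\[
\frac1{4\pi}\int_0^\infty s^2e^{-2\sigma s}g(s)\,ds\int_\R\|\hat Y\|_V^2\,d\omega .
\]
Since $\eta^t(s)=Y(t)$ for $s\ge t$, we have $f(t)\|Y(t)\|_V^2\le2E_j(0)$. So Plancherel's formula applies to $Y$, and the last integral equals $2\pi\int_0^\infty e^{-2\sigma t}\|Y\|_V^2\,dt$.

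If $a<1/2$, this integral is bounded by \eqref{Ylow}. It thus converges to $2\pi\int_0^\infty\|Y\|_V^2\,dt$, which is finite, and positive because $\varphi\ne0$. If $a=1/2$, \eqref{Ylow} shows that it is asymptotic to $2\kappa_a^{-2}\|w\|_V^2\log(1/\sigma)$, where $\kappa_a^2=4\pi\kappa^2$. In both cases we get \eqref{goal}.

\medskip\noindent\textbf{Case 3.} $1/2<a<1$.
Here $S\sim\sigma^{-1-a}\int_0^\infty t^ae^{-2t}dt$. The region $\tau\ge\omega_0$ contributes $O(\sigma^{a-2})=o(S)$. In the rest, substitute $s=u/\sigma$ and $\lambda=\sigma\zeta$ with $\zeta=1+ix$. By \eqref{Ylow}, $\sigma^a\hat Y(\sigma\zeta)\to\zeta^{-a}w/\kappa_a$ locally uniformly in $\re\zeta>0$, so the derivatives in $\zeta$ converge too. After multiplication by $\sigma^{1+a}$, the integrand in $(u,x)$ is at most
\[
Cu^{-1-a}\Big(u^2e^{-2u}|\zeta|^{-2a}+\min(1,|\zeta|u)^2|\zeta|^{-2a-2}\Big),
\]
which is integrable because $2a>1$. By dominated convergence,
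\[
\sigma^{1+a}(J_1-H)\longrightarrow\frac{\kappa\|w\|_V^2}{4\pi\kappa_a^2}\int_0^\infty\!\!\int_\R u^{-1-a}\big|\partial_\zeta\big((1-e^{-\zeta u})\zeta^{-a}\big)\big|^2dx\,du .
\]
The function $(1-e^{-\zeta u})\zeta^{-a}$ is the Laplace transform of $(t^{a-1}-(t-u)^{a-1}\mathbf 1_{\{t>u\}})/\Gamma(a)$. By Plancherel's formula and scaling, the limit equals
\[
\frac{\kappa\|w\|_V^2\,G_a}{2\kappa_a^2\Gamma(a)^2}\int_0^\infty t^ae^{-2t}dt,\qquad
G_a=\frac1a+\int_0^1\frac{(1-(1-u)^{a-1})^2}{u^{1+a}}\,du .
\]
The analytic continuation of the Beta integral gives
\[
\frac1a+\int_0^1\frac{1-(1-u)^{x-1}}{u^{1+a}}\,du=\frac{\Gamma(1-a)\Gamma(x)}{a\,\Gamma(x-a)}\qquad(x>0).
\]
Use this with $x=a$, where the right-hand side vanishes, and with $x=2a-1$. Since $(1-z)^2=2(1-z)-(1-z^2)$, we find
\[
G_a=\frac{(1-a)\Gamma(1-a)\Gamma(2a-1)}{a\,\Gamma(a)},\qquad
\frac{\kappa\,G_a}{2\kappa_a^2\Gamma(a)^2}=\frac{a(1-a)\Gamma(2a-1)}{2\kappa\,\Gamma(1-a)\Gamma(a)^3}.
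\]
This completes the proof of \eqref{goal}.

\medskip
It remains to prove the last sentence of Theorem \ref{T3}. Let $A\varphi=\mu\varphi$ with $\varphi\neq0$, and put $u=x\cdot\nabla\varphi+\frac n2\varphi$. Integrating by parts as in Lemma \ref{Lquasi}, we have $\re(\varphi,u)=0$, $\re(-\Delta\varphi,u)=\|\nabla\varphi\|^2$ and
\[
\re(\Delta^2\varphi,u)=2\|\Delta\varphi\|^2-\frac12\int_{\bd}(x\cdot\nu)|\Delta\varphi|^2dS .
\]
Hence $\int_{\bd}(x\cdot\nu)|\Delta\varphi|^2dS=4\|\Delta\varphi\|^2+2\|\nabla\varphi\|^2>0$, so $\Delta\varphi$ does not vanish identically on $\bd$.\qed

\begin{remark}\label{smooth}
Let $\chi\in C_c^\infty(0,1)$ have integral $1$, and extend $U$ by zero to $t<0$. Then $(\chi*U)(1+\cdot)$ is a trajectory with datum in $\bigcap_mD(\mathcal A_j^m)$ and with compactly supported past history. The proof above applies to $\chi*U$, with $\hat\chi\hat y$ in place of $\hat y$. Indeed, $\hat\chi$ is entire and $\hat\chi(0)=1$, so the bounds and limits for $\tau\le\omega_0$ persist. Moreover $\hat\chi$ and its derivatives decay faster than any power of $\tau$, so $H$ and $D_p$ are now bounded, by \eqref{Rhigh} and \eqref{Rp}. Thus, for $\kappa>0$, $\varphi\in\D\setminus\{0\}$ and every $q>1$, the energy of this smooth trajectory is asymptotic to $c_qr_q(t)$, with $\chi*Y$ in place of $Y$ in the first row of the table.
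\end{remark}

\appendix
\section{Spectral mass of a smooth function \textit{via} boundary layers}\label{App}
We use Karamata's Tauberian theorems for the Laplace and Stieltjes transforms, in the following form (see \cite[Section 1.7]{BGT}).

\begin{theorem}\label{Kar}
Let $\mathfrak m$ be a positive Radon measure on $[0,\infty)$, and let $c\ge0$.
\begin{itemize}
\item[(a)] Let $p>0$ and let $\ell$ be slowly varying. If $\int e^{-st}d\mathfrak m(t)=(c+o(1))s^{-p}\ell(1/s)$ as $s\to0$, then $\mathfrak m([0,L])=\big(\frac c{\Gamma(1+p)}+o(1)\big)L^p\ell(L)$ as $L\to\infty$.
\item[(b)] Let $0<p<1$. If $\int(x+L)^{-1}d\mathfrak m(x)=(c+o(1))L^{p-1}$ as $L\to\infty$, then $\mathfrak m([0,L])=\big(c\,\frac{\sin\pi p}{\pi p}+o(1)\big)L^p$.
\end{itemize}
\end{theorem}

\begin{lemma}\label{Llayer}
Let $\psi\in C^\infty(\overline\Omega)$, and let $\mu_\psi$ be its spectral measure with respect to $A$. For $\chi\in C_c^\infty(0,\infty)$,
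\[
\lim_{N\to\infty}N^{1/4}\int\chi(x/N)\,d\mu_\psi(x)=\frac1\pi\|\psi\|_{\bd}^2\int_0^\infty\chi(x)x^{-5/4}dx .
\]
\end{lemma}

\begin{proof}
The function $P(x)=e^{-x/\sqrt2}\big(\cos(x/\sqrt2)+\sin(x/\sqrt2)\big)$ satisfies
\[
P''''+P=0,\qquad P(0)=1,\qquad P'(0)=0,\qquad\int_0^\infty P\,dx=\sqrt2 .
\]
Let $d\in C^\infty(\overline\Omega)$ be positive in $\Omega$ and equal to the distance to $\bd$ near the boundary. Then $v_\eps=(1-P(d/\eps))\psi$ belongs to $D(A)$. Since $|\nabla d|=1$ near $\bd$, the equation for $P$ gives
\[
|(1+\eps^4A)v_\eps-\psi|\le C\big(\eps^4+\eps\,e^{-d/(2\eps)}\big)\quad\text{in }\Omega.
\]
The right-hand side has $L^2$ norm $O(\eps^{3/2})$. As $A$ is positive, $\|(1+\eps^4A)^{-1}\psi-v_\eps\|\le C\eps^{3/2}$. Therefore
\begin{align*}
\int\frac{x\,d\mu_\psi(x)}{x+\eps^{-4}}&=\big(\psi-(1+\eps^4A)^{-1}\psi,\psi\big)\\
&=\int_\Omega P(d/\eps)|\psi|^2+O(\eps^{3/2})=\big(\sqrt2\,\|\psi\|_{\bd}^2+o(1)\big)\eps .
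\end{align*}
Theorem \ref{Kar}(b), with $p=3/4$ and $L=\eps^{-4}$, gives
\[
\int_{[0,L]}x\,d\mu_\psi(x)=\Big(\frac4{3\pi}\|\psi\|_{\bd}^2+o(1)\Big)L^{3/4}.
\]
The lemma follows by integrating $x^{-1}\chi(x/N)$ by parts against this distribution function.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} M. van den Berg and P. B. Gilkey, \emph{Heat content asymptotics of a Riemannian manifold with boundary}, J. Funct. Anal. 120 (1994), 48--71.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{B1} G. J.-M. Bomisso, \emph{Two-sided weighted-history transfer for abstract systems with infinite memory}, arXiv:2611.31625.

\bibitem{B2} G. J.-M. Bomisso, \emph{Two-sided decay transfer and saturation in abstract second-order systems with completely monotone memory}, arXiv:2612.06522.

\bibitem{BT} A. Borichev and Y. Tomilov, \emph{Optimal polynomial decay of functions and operator semigroups}, Math. Ann. 347 (2010), 455--478.

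\bibitem{CJG} R. A. Capistrano-Filho, I. M. de Jesus and V. H. Gonzalez Martinez, \emph{Infinite memory effects on the stabilization of a Biharmonic Schr\"odinger equation}, arXiv preprint, January 2023.

\bibitem{CDGS} M. M. Cavalcanti, V. N. Domingos Cavalcanti, A. Guesmia and M. Sep\'ulveda, \emph{Well-posedness and stability for Schr\"odinger equations with infinite memory}, Appl. Math. Optim. 85 (2022), article 20.

\bibitem{Daf} C. M. Dafermos, \emph{Asymptotic stability in viscoelasticity}, Arch. Rational Mech. Anal. 37 (1970), 297--308.

\bibitem{DLP} F. Dell'Oro, E. Laeng and V. Pata, \emph{A quantitative Riemann--Lebesgue lemma with application to equations with memory}, arXiv:1606.02106.

\bibitem{Eri} K. B. Erickson, \emph{Strong renewal theorems with infinite mean}, Trans. Amer. Math. Soc. 151 (1970), 263--291.

\bibitem{JLX} K.-P. Jin, J. Liang and T.-J. Xiao, \emph{Coupled second order evolution equations with fading memory: optimal energy decay rate}, J. Differential Equations 257 (2014), 1501--1528.

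\bibitem{Karpman} V. I. Karpman, \emph{Stabilization of soliton instabilities by higher-order dispersion: fourth-order nonlinear Schr\"odinger-type equations}, Phys. Rev. E 53 (1996), R1336--R1339.

\bibitem{KLM} O. Kuperman, Z. Lin and D. Mangoubi, \emph{A vibrating clamped plate resembles a vibrating membrane at high frequency}, arXiv:2608.07872.

\bibitem{LS} P. Loreti and D. Sforza, \emph{Energy decay for evolution equations with glassy type memory}, arXiv:2508.20921.

\bibitem{SW} D. F. Shea and S. Wainger, \emph{Variants of the Wiener--L\'evy theorem, with applications to stability problems for some Volterra integral equations}, Amer. J. Math. 97 (1975), 312--343.

\end{thebibliography}

\end{document}
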